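# CFR without a Rate: Tower Time under Balanced Public Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver that draws public chance outcomes without replacement gives counterfactual regret minimization balanced but biased feedback. Guo and Ye (2026) proved that alternating CFR+ still converges in this regime, at rate $O(\sqrt{\log T/T})$ with a constant that depends on the execution. We ask how long convergence takes as a function of the game.

The worst-case answer is a tower of exponentials. For every proper batch width, we construct zero-sum games with $O(r)$ information sets and polynomial description length whose exploitability exceeds a fixed constant for a tower of $r$ exponentials many rounds. The same game defeats every without-replacement schedule, whether persistent, reshuffled, or adaptive. Conversely, every game reaches any given accuracy at least once within a tower whose height is essentially its number of information sets. The time after which it remains accurate has no computable bound, even on one fixed game tree. The constant in the known rate is therefore not bounded by any computable function of the game. The proofs program CFR+ through the payoffs, so that one player exposes a weakness only when the opponent's next batch cannot reveal it.

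## 1 Introduction

Counterfactual regret minimization (CFR) and its variant CFR+ solve zero-sum games to accuracy $\varepsilon$ in a number of rounds polynomial in the game size and $1/\varepsilon$ (Zinkevich et al., 2007; Tammelin, 2014; Burch et al., 2019). Monte Carlo CFR keeps a polynomial guarantee while sampling chance independently (Lanctot et al., 2009). A third option splits the outcomes of a public chance event into batches and visits each batch once per epoch.

Guo and Ye (2026) report that this option beats independent sampling in poker endgames, and they prove that it converges on every game. Their constant depends on the first nonzero regret of each information set, a quantity produced by the run itself. It enters only through a logarithm, so it looks like a technicality. Can it be bounded in terms of the game?

Two outcomes already show what is at stake. Once the first outcome of an epoch has been used, the second is known. Suppose that one player takes a bad action just before the opponent evaluates the outcome that hides the mistake, and withdraws it immediately afterward. The mistake enters the average strategy, but the opponent never learns to punish it.

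Regret matching can oscillate in this way only while its regrets grow geometrically, so a long oscillation must start from a very small regret. We show that a small game can manufacture such regrets during the run. After $t$ rounds, repeated squaring supplies a number of size $2^{-2^{\Omega(t)}}$, which sustains an oscillation for $2^{\Omega(t)}$ rounds. The squaring continues meanwhile and prepares the next information set.

The paper makes three contributions. **(i)** We prove a tower lower bound that holds simultaneously for all balanced schedules (Theorem 1). **(ii)** We prove an upper bound on the first accurate round whose tower height matches up to a constant factor (Theorem 2). **(iii)** We prove that the last inaccurate round has no computable bound (Theorem 3).

## 2 Balanced Public Feedback as a Complexity Problem

**Games.** A game is a finite two-player zero-sum tree with perfect recall, rational chance probabilities, and rational payoffs in $[-1,1]$. It has $n$ information sets, called *rows*, with at most $d$ actions each. Its explicit binary description has length $\ell$.

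A *public cut* is a set of chance nodes, at most one on each play, that reveal a uniform label in $\{1,\dots,N\}$. Let $u^j$ be player zero's payoff when the label is forced to be $j$. The true payoff is $u=N^{-1}\sum_j u^j$. Fix a width $B<N$ dividing $N$, and put $m=N/B$.

**Learner and schedules.** Round $t$ consists of two *events*. Event $2t-1$ updates player zero at the profile $(x_t,y_t)$, and event $2t$ updates player one at $(x_{t+1},y_t)$. Event $s$ uses a batch $S_s$ of $B$ labels.

Each row has a state $z$, initially zero. It plays $p=z/\|z\|_1$, or uniformly if $z=0$. All rows of the updating player receive their counterfactual action values $v$ for the payoff $B^{-1}\sum_{j\in S_s}u^j$, negated for player one. They then apply regret matching+ (RM+):
$$
z\leftarrow[z+v-\langle p,v\rangle\mathbf 1]_+ . \tag{1}
$$
Arithmetic is exact. Multiplying all values by one positive constant does not change the policies.

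A schedule is *balanced* if, for each player and each $k\ge0$, that player's batches in rounds $km+1,\dots,(k+1)m$ partition the labels. The players may use equal or different orders, and the orders may be random or adaptive.

**Output.** Fix $\gamma\ge0$, and put $w_t=t^\gamma$ and $W_T=\sum_{t\le T}w_t$. Let $(\bar x_T,\bar y_T)$ be the weighted average of the realization plans $(x_t,y_t)$. Its exploitability is
$$
e_T=\tfrac12\Big[\max_xu(x,\bar y_T)-\min_yu(\bar x_T,y)\Big].
$$

**The known guarantee.** Let $P_T$ be the total $\ell_1$ movement of all row policies in the first $T$ rounds. The weighted transfer bound of Guo and Ye (2026), with the constants evaluated in Appendix A, reads
$$
2W_Te_T\le w_T\Big[\sum_\rho\|z_\rho\|_\infty+4mn+(4mn+2)P_T\Big], \tag{2}
$$
where $z_\rho$ is the state of row $\rho$ after round $T$.

Their path lemma shows that $\|z_\rho\|_2^2$ is nondecreasing and grows by at most $4d$ per round. It also shows that, once $\|z_\rho\|_2^2=q>0$, the row moves at most $2\sqrt{dT\log(1+4dT/q)}$ through round $T$. Leaving the zero state adds at most $2$.

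Let $q_T$ be the smallest nonzero squared state norm seen through round $T$, or $1$ if there is none. Then, with an absolute implied constant,
$$
e_T=O\!\left((\gamma+1)\,mn^2\sqrt{\frac{d\log(2+4dT/q_T)}{T}}\right). \tag{3}
$$
Each row leaves zero at most once. Hence $q_T$ is eventually constant and $e_T\to0$.

## 3 Tower Time and Uncomputable Rates

Both lower bounds follow from one construction. A *counter machine* is a finite program whose instructions increment a counter, test a counter for zero, or decrement a nonzero counter. If the machine halts at step $h\ge1$, define
$$
\tau_1=h+1,\qquad \tau_{k+1}=2^{\tau_k}+2\tau_k+1. \tag{4}
$$
If it never halts, put $\tau_k=\infty$ for all $k$.

**Proposition 1 (Programmed exploitability).** *There is an absolute integer $\lambda_0$ such that the following holds with $\lambda=\lambda_0m$. Given a counter machine, its input, an integer $r\ge1$, and a rational $\delta\in(0,1]$, one can compute a game with $4r+O(m)$ rows such that, for every balanced schedule and every $T$,*
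$$
e_T\ge\frac1{8NW_T}\Bigg(w_1+\max_{1\le k\le r}\sum_{\substack{\tau_k<i<\tau_{k+1}\\ \lambda i\le T}}w_{\lambda i}\Bigg)-\frac\delta2. \tag{5}
$$
*Moreover, $\sum_\rho\|z_\rho\|_1\le\delta$ at all times. The input and $\delta$ affect only the payoffs. When everything except $r$ is fixed, the description length is polynomial in $r$.*

Section 4 proves the proposition. Fix a rational $c$ with $0<c\le(16\lambda)^{-\gamma-1}/(16N)$. Write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and let $\log^*x$ be the least $k$ with $\operatorname{tow}(k)\ge x$.

**Theorem 1 (Tower lower bound).** *Fix $N$, $B$ and $\gamma$. For every $r\ge1$ there is a game with $4r+O(m)$ rows and description length polynomial in $r$ such that, under every balanced schedule,*
$$
\boxed{\,e_T>c\quad\text{for all }1\le T\le\operatorname{tow}(r).\,}
$$

**Proof.** Take $\delta=c$ and put $I=\lfloor T/\lambda\rfloor$. We first show that, for any halting machine,
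$$
2\tau_1\le I\le\tau_{r+1}\quad\Longrightarrow\quad e_T>c. \tag{6}
$$
Here $I\ge4$. The interval $(I/2,I]$ contains at least $I/2$ integers. It contains at most one $\tau_k$, because $\tau_{k+1}>2\tau_k$. Hence some interval $(\tau_k,\tau_{k+1})$ with $k\le r$ contains at least
$$
(I/2-1)/2\ge I/8\ge T/(16\lambda)
$$
of these integers. Each such $i$ satisfies $T/4\le\lambda i\le T$. Since $W_T\le T^{\gamma+1}$, the sum in (5) is at least $(16\lambda)^{-\gamma-1}W_T$. Thus $e_T\ge2c-c/2$, which proves (6).

Now use a machine that halts in one step. Then $\tau_1=2$ and $\tau_{r+1}\ge\operatorname{tow}(r)$, so (6) covers $4\lambda\le T\le\operatorname{tow}(r)$. For $T<4\lambda$, we have $w_1/W_T\ge(4\lambda)^{-\gamma-1}$, and (5) gives the same conclusion. $\square$

### 3.1 A matching bound on the first accurate round

**Theorem 2 (Tower upper bound).** *For every game, every balanced schedule, and every $\varepsilon\in(0,1]$, we have $e_T\le\varepsilon$ for some*
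$$
\boxed{\,T\le\operatorname{tow}\big(n+\log^*(\ell/\varepsilon)+O_\gamma(1)\big).\,}
$$

**Proof.** Let $Q_s$ be the least common denominator of all state entries after event $s$. The entries are at most $2s$, so each row policy has a common denominator at most $2d(s+1)Q_s$. Centered values are multiaffine in the row policies, and their coefficients have a common denominator at most $B2^\ell$. Therefore
$$
Q_{s+1}\le Q_s\,B2^\ell\,\big(2d(s+1)Q_s\big)^n .
$$
Since $n,d,N\le\ell$, it follows that $\log Q_s\le\ell^{O(s)}$.

Suppose that no row leaves zero in rounds $t+1,\dots,T$. Then $q_T\ge Q_{2t}^{-2}$, so $\log(1/q_T)\le\ell^{O(t)}$. By (3), there is a positive integer $a=O_\gamma(\log(\ell/\varepsilon))$, independent of $t$, such that $e_T\le\varepsilon$ whenever this happens with $T=2^{at}$.

Put $T_0=1$ and $T_{k+1}=2^{aT_k}$. There are only $n$ rows, so in one of the $n+1$ intervals $(T_k,T_{k+1}]$ with $0\le k\le n$, no row leaves zero. For that $k$, we have $e_{T_{k+1}}\le\varepsilon$. Finally, $2aT_{k+1}\le2^{2aT_k}$, and so $T_{n+1}\le\operatorname{tow}(n+1+\log^*(2a))$. $\square$

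### 3.2 Why convergence cannot be given a rate

Theorem 2 does not say that accuracy persists. A row that is still at zero can start to oscillate much later.

**Theorem 3 (No computable rate).** *Fix $N$, $B$ and $\gamma$. There is a computable sequence of games $\mathcal G_0,\mathcal G_1,\dots$, differing only in their payoffs, with the following property. For every computable $\Phi:\mathbb N\to\mathbb N$, there are $\nu$ and $T>\Phi(\nu)$ such that $e_T>c$ in $\mathcal G_\nu$ under every balanced schedule.*

**Proof.** There is a counter machine whose halting, as a function of the initial value $\nu$ of its first counter, is undecidable (Minsky, 1967). Apply Proposition 1 to this machine with $r=1$ and $\delta=c$. If it halts on $\nu$ at step $h$, then (6) gives $e_T>c$ at $T=\lambda\tau_2>h$. If the theorem failed for $\Phi$, every halting input would satisfy $h<\Phi(\nu)$. Running the machine for $\Phi(\nu)$ steps would then decide halting. $\square$

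In particular, whatever rule selects the balanced schedule, no computable function $C$ of the game satisfies $e_T\le C\sqrt{\log(T+1)/T}$ for all games and all $T$. The same is true of any other computable rate that decreases to zero.

**What the lower bounds depend on.** They need partial coverage, since complete coverage has a polynomial guarantee. They also need the zero initialization. If every state starts at $\eta_0\mathbf 1$ with $0<\eta_0\le1$, the argument of Guo and Ye gives (3) with $q_T$ replaced by $\eta_0^2$. Thus a positive initial regret reduces the worst-case time for lasting accuracy from uncomputable to polynomial in $\ell$, $1/\varepsilon$ and $\log(1/\eta_0)$.

The stored regrets give no warning of the failure, since their total never exceeds $\delta$. A solver that uses them as its stopping certificate would wrongly report accuracy.

## 4 Programming CFR+ through Payoffs

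The game has three parts. A *ring* of rows runs a program on very small probabilities. The ring drives $r$ *oscillator* rows, one after another. A *probe* row could exploit the oscillators but never sees a reason to do so.

The construction reads only the bit $b_s=\mathbf 1\{1\in S_s\}$. Balance means that each player has exactly one bit equal to $1$ in each epoch. We use two consequences:

- Any $2m$ consecutive events of one player contain both bits.
- A player's last bit in an epoch is determined by that player's earlier bits in the epoch.

### 4.1 Networks

A *network* is a finite set of rows, each owned by a player. A row is either a *root* or a *child* attached to an action of a root with the same owner. The weight $\pi(\alpha)$ of a root action is its probability. The weight of a child action is its probability times that of the attaching action.

The payoff is a sum of terms. For actions $\alpha,\beta$ of different players, the term "$\alpha$ gains $k$ from $\beta$" transfers $k\pi(\alpha)\pi(\beta)$ to the owner of $\alpha$. It adds $k\pi(\beta)$ to $v(\alpha)$ and $-k\pi(\alpha)$ to $v(\beta)$. A *constant term* $k$ on $\alpha$ transfers $k\pi(\alpha)$ and adds $k$ to $v(\alpha)$. A child $\rho$ adds $\langle p_\rho,v_\rho\rangle$ to the value of its attaching action. Coefficients are rational and may depend on the bit.

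The next two lemmas are proved in Appendix A.

**Lemma 1 (Realization).** *For every network, every $\delta\in(0,1]$, and every sufficiently small rational $\eta>0$, there is a game with the same rows and payoffs in $[-\delta,\delta]$ whose centered values at event $s$ are $\eta$ times those of the network under bit $b_s$. Its tree has polynomial size and does not depend on the coefficients.*

**Lemma 2 (Initialization).** *Assign to each row of a network a nonnegative rational vector with at least one zero entry. One can add two rows with two actions each, and terms involving them, so that the following holds for all bit sequences. Starting from zero, each original row has its assigned state after event 2 and receives its original centered values from event 3 onward. The added rows have constant states after event 3.*

We may therefore describe a network together with its state after event 2.

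### 4.2 The ring

The ring has $L=2\lambda\ge6m$ positions, indexed modulo $L$. Position $s$ belongs to the player who updates at event $s$. It consists of one root, called its *register*, and possibly some children with two actions. Each child is attached to an action of that register or of an oscillator. No action has more than one child.

Each row at a position has a *rest action*, which occurs in no term and has no child. Its other actions are *wires*. One wire of each register is its *carrier*. The terms are as follows.

- Each wire $\alpha$ at position $s$ gains $M^b(\alpha,\beta)/2$ from each wire $\beta$ at position $s-1$, where $b$ is the bit. For a carrier, $M^b$ is $1$ on the preceding carrier and $0$ elsewhere. At position 2, $M^b$ is the identity matrix.
- Each position has two *erasers*, numbered $0$ and $1$. They are roots of the other player, with a rest action and an erase action. The erase action of eraser $j$ gains $\Gamma$ from every wire at the position. It also has constant term $-1$ when the bit differs from $j$.

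We allow additional *external* terms between register wires and oscillators.

A row is *at rest* if its state is $(R,0,\dots,0)$ with $R>0$ on the rest action. In that case $\langle p,v\rangle=0$, so (1) keeps $R$ and sets every other entry to $[v(\alpha)]_+$.

Let $\xi_s$ be the probability of the carrier at position $s$ just after event $s$. Using the weights just before event $s$, define the *input* of a wire at position $s$ by
$$
J_s(\alpha)=\xi_{s-1}^{-1}\sum_\beta M^{b_s}(\alpha,\beta)\,\pi(\beta).
$$
Let $D$ bound the number of wires per position, and let $\mu\ge1$ bound all $|M^b(\alpha,\beta)|$. Set
$$
\Gamma=5\mu D,\qquad \bar\xi=1/(16D\Gamma^2).
$$
After event 2, the register at position 2 has state $(1,\bar\xi\zeta)$, where $\zeta$ has entries in $[0,1]$ and carrier entry $1$. All other ring rows, including the erasers, have state $(1,0,\dots,0)$.

**Lemma 3 (Propagation).** *Suppose that the following hold at each event $s=3,\dots,S$.*

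- *(H1) Every wire at position $s$ has input at most $1$.*
- *(H2) The external contribution to the value of each updating wire lies in $[-1,0]$. It is zero for wires at position $s$ with positive input.*

*Then the following hold after each such event.*

- *(a) Each row at position $s$ gives its wires the probabilities $\kappa\,\xi_{s-1}[J_s(\alpha)]_+/2$, where $\kappa\in[1/2,1]$ depends only on the row and the event. The rows at positions other than $s-1$ and $s$ are at rest.*
- *(b) Exactly one eraser of position $s-1$ is not at rest. Its erase probability lies in $[\Gamma\xi_{s-1}/2,\;2D\Gamma\xi_{s-1}]$.*
- *(c) Every ring row has rest entry in $[1,3/2]$, and its other entries sum to at most $1/2$.*

**Proof.** Statement (a) implies $\xi_s/\xi_{s-1}\in[1/4,1/2]$. With (H1), it shows that every wire at position $s$ has probability at most $2\xi_s$. The first case below gives the same bound for its state entry, and both bounds hold initially for $s=2$. We use induction on $s$, adding the claim that an eraser returns to rest within $4m$ events of leaving it.

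*Rows at position $s$.* These rows are at rest, as are those at position $s+1$. Their erasers last left rest at least $L-1>4m$ events ago and have returned. A wire's value is therefore $\xi_{s-1}J_s(\alpha)/2$ plus its external contribution. By (H2), its new entry is $\xi_{s-1}[J_s(\alpha)]_+/2$. These entries sum to at most $1/2$, so normalization gives the formula in (a).

*Erasers of position $s-1$.* Both are at rest. The total wire weight $\Sigma$ at that position lies in $[\xi_{s-1},2D\xi_{s-1}]$, so $\Gamma\Sigma\le1/8$. Eraser $b_s$ receives the entry $\Gamma\Sigma$. The other has erase value $\Gamma\Sigma-1<0$. This proves (b).

*Rows at position $s-2$.* If $s=3$, they are at rest and their wire values are nonpositive, because $M^b\ge0$ at position 2. They remain at rest.

For $s\ge4$, write $\xi=\xi_{s-2}$. Position $s-3$ is at rest. Position $s-1$ contributes at most $\mu D\xi/2\le\Gamma^2\xi/4$ in absolute value to each wire. The erasers contribute between $-2D\Gamma^2\xi$ and $-\Gamma^2\xi/2$. The sum of these contributions lies in $[-1/4,-\Gamma^2\xi/4]$, and it is the whole value of a child's wire. A register wire may also receive an external contribution in $[-1,0]$ and a child contribution in $[-1/4,0]$.

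Thus all wire values lie in $[-2,-\Gamma^2\xi/4]$, and $0\le-\langle p,v\rangle\le4D\xi$. Before clipping, each new wire entry is at most
$$
2\xi-\Gamma^2\xi/4+4D\xi\le0.
$$
The row returns to rest, and its rest entry grows by at most $4D\xi$.

*Other positions of the updating player.* Their rows and both neighboring positions are at rest. All their wire values are nonpositive, so nothing changes.

*Other erasers of the updating player.* Their positions are at rest, so the erase value of eraser $j$ is $0$ under bit $j$ and $-1$ otherwise. An eraser at rest stays there. One that is not at rest is unchanged under bit $j$. Under the other bit it returns to rest, because its erase entry and probability are both at most $1/8$. Its rest entry then grows by its erase probability. That bit occurs within $2m$ events of its owner, which proves the added claim.

Finally, the total growth of any rest entry is at most $\sum_{s\ge2}4D\Gamma\xi_s\le8D\Gamma\bar\xi\le1/2$. This completes (c). $\square$

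### 4.3 The program

Define the *content* of a register wire after event $s$ as its probability divided by $\xi_s$. The unknown factor $\kappa$ cancels, so the content is exactly $[J_s(\alpha)]_+$. The carrier supplies the constant $1$. Each register therefore computes positive parts of affine functions of the preceding contents, with no error. Condition (H1) requires only that the results be at most $1$.

**Available operations.** Copying takes one position, as does a conjunction of Boolean literals. If $\theta$ is Boolean and an affine form $A$ is at most $k\ge0$, then
$$
[A-k(1-\theta)]_+=\theta[A]_+ .
$$
Adding such expressions implements a conditional assignment, and the branch not taken contributes zero.

Following the usual encoding for recurrent networks (Siegelmann and Sontag, 1995), store the machine state by Boolean indicators and a counter with value $j$ as $x=2^{-j}$. The zero test is $[2x-1]_+$. Increment and decrement halve and double $x$. One machine step thus takes an absolute constant number of positions.

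Products use children. Attach a child to a register wire of content $x$ at position $s$, and give it input $x'\in[0,1]$. By Lemma 3(a), the weight of its wire is within a factor $2$ of $\xi_s^2xx'$. The next register can therefore store a number
$$
x\odot x'\in\big[\tfrac12\xi_sxx',\;2\xi_sxx'\big].
$$

**One cycle.** Cycle $i$ consists of events $(i-1)L+1,\dots,iL$. Besides the machine, the program stores numbers $X,Y,\Delta,F,G$ and indicators for stages $0,\dots,r$. After stage $r$, all stage indicators are zero. The variables $X,Y,\Delta$ form a timer, $F$ is repeatedly squared, and $G$ is the growing signal.

The initial contents $\zeta$ encode the machine's input, stage $0$, and
$$
X=\tfrac12,\qquad Y=\Delta=G=0,\qquad F=\Lambda^{-4},
$$
where $\Lambda>1$ is chosen below. Positions 1 and 2 copy the variables. The following positions perform these steps.

1. Set $\mathsf{new}\leftarrow[2\Delta-1]_+$.
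2. If $\mathsf{new}=1$, advance the stage and set $(Y,\Delta,G)\leftarrow(1,X,F)$. Otherwise set
$$(Y,\Delta,G)\leftarrow\big([Y-\Delta]_+,\ \Delta+[\Delta-Y]_+,\ \Lambda G\big).$$
3. Set $X\leftarrow X/2$, $F\leftarrow F\odot F$, and $H\leftarrow1\odot G$.
4. Unless the machine has already halted, run one step. If it halts at this step, set $\Delta\leftarrow1$.

Choose the absolute constant $\lambda_0\ge3$ so that these steps end by position $L-2m$. Later positions copy the results.

The last $2m$ events of a cycle form an epoch. During it, one wire adds up player zero's bits. At position $L-3$, the future bit $b^*=b_{iL-1}$ is thus an affine function of that wire and the current bit. The register at position $L-3$ also stores $G\cdot\mathbf 1\{b^*=b\}$ for $b=0,1$.

**Lemma 4 (Stages).** *In this program, $\mathsf{new}=1$ in cycles $\tau_1,\tau_2,\dots$ and $\mathsf{new}=0$ otherwise. All contents lie in $[0,1]$. In cycles $\tau_k\le i<\tau_{k+1}$, the value $G_i$ of $G$ after step 2 is positive, and $G_i=\Lambda G_{i-1}$ if $i>\tau_k$.*

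**Proof.** Until the machine halts, $Y=\Delta=G=0$. Halting in cycle $h$ gives $\mathsf{new}=1$ in cycle $h+1$. At the start of cycle $i$, we have $X=2^{-i}$ and $0<F\le\Lambda^{-2^{i+1}}$, since $2\xi_s\le1$.

Suppose that $\mathsf{new}=1$ in cycle $\tau$, so that $(Y,\Delta)$ becomes $(1,2^{-\tau})$. The next $2^\tau$ cycles reduce $Y$ to zero and leave $\Delta$ unchanged. The following $\tau$ cycles double $\Delta$ until it equals $1$. All these cycles begin with $\Delta\le1/2$, so they have $\mathsf{new}=0$. This gives (4).

During these cycles, $G$ is multiplied by $\Lambda$ at most $2^\tau+\tau\le2^{\tau+1}$ times, so $G\le1$. The other bounds are immediate. $\square$

### 4.4 The oscillators

For $k=1,\dots,r$, give player one a root $O_k$ with actions $o,a_0,a_1,\bot$. Its state after event 2 is zero. The ring acts on it in two ways.

**Starting and pushing.** For each $a\in\{o,a_0,a_1\}$, add a wire $(k,a)$ to the register at position $L-3$. Action $a$ of $O_k$ gains $1$ from this wire, and $\bot$ gains $-1$ from it.

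- Wire $(k,o)$ has content $KH$ in the first cycle of stage $k$, and zero otherwise.
- Wire $(k,a_b)$ has content $H$ in the later cycles of stage $k$ in which $b^*=b$, and zero otherwise.

**Pulling back.** Attach a child at position $L-2$ to each of $a_0,a_1,\bot$. The next position does not read these children. In cycles of stage $k$ after the first, the child of $a_{b^*}$ has input $K\Gamma^{-2}G$, and the other two have input $4K\Gamma^{-2}G$. In all other cycles, their inputs are nonpositive.

Each of these conditions is enforced in one position by subtracting Boolean indicators from an affine form bounded by $1$. We pull through children because a direct penalty on $a_{b^*}$ would, in a zero-sum game, give a large reward to the wire that imposes it.

**Constants.** The wiring fixes $L$ and $D$. Put
$$
C=4D\cdot16^L,\qquad K=5C^7,\qquad \Lambda=2C^3K.
$$
Choose an integer $\mu\ge K$ that bounds the entries of $M^b$ not involving $\Gamma$. Then define $\Gamma$ and $\bar\xi$ as in Section 4.2. The remaining entries are at most $4K\Gamma^{-2}\le1$, and $KH\le2K\bar\xi\le1$. The choices are therefore not circular, and the added wires satisfy (H1).

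**Lemma 5 (Hidden oscillation).** *Conditions (H1) and (H2) hold at all events $s\ge3$. Oscillator $O_k$ is uniform until event $\tau_kL-2$. Afterward it plays $o$ with probability one, except between events $iL-2$ and $iL$ for $\tau_k<i<\tau_{k+1}$. There it is supported on $\{o,a_{b^*}\}$, where $b^*=b_{iL-1}$, and it plays $a_{b^*}$ with probability at least $1/2$.*

**Proof.** We use induction over events. Suppose that all claims hold before an event. Lemma 3 shows that the program has run correctly so far, so Lemma 4 and the choice of constants give (H1).

The external contribution to wire $(k,a)$ is $p(\bot)-p(a)$, where $p$ is the policy of $O_k$. It lies in $[-1,0]$ for every policy in the statement. Wire $(k,o)$ has positive input only while $O_k$ is uniform. Wire $(k,a_b)$ has positive input only while $O_k$ plays $o$. In both cases the contribution is zero, which gives (H2).

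It remains to follow the oscillator. Its values vanish except at events $iL-2$ and $iL$ in stage $k$. Put $\omega_i=G_i\xi_{iL-3}^2$. Within a stage,
$$
\Lambda/C\le\omega_i/\omega_{i-1}\le\Lambda.
$$
Let $f_i=\xi_{iL-3}H$ be the size of the push in cycle $i$. For $i>\tau_k$, let $-f_i'$ be the contribution of the child of $a_{b^*}$ at event $iL$. The number $f_i'$ is the product of that child's wire probability, the coefficient $\Gamma$, and the erase probability. Lemma 3 therefore gives $f_i'/(KG_i\xi_{iL-2}^2)\in[1/4,4D]$. Consequently,
$$
\omega_i/C\le f_i\le C\omega_i,\qquad K\omega_i/C\le f_i'\le CK\omega_i. \tag{7}
$$
The other two children have four times the input, so each contributes at most $-f_i'$.

We claim that each cycle $i$ of the stage ends with state $(R_i,0,0,0)$, where
$$
K\omega_i/(2C)\le R_i\le2CK\omega_i. \tag{8}
$$
In the first cycle, the uniform row receives the values $(Kf_i,0,0,-Kf_i)$. Hence $R_i=Kf_i$, and (8) holds.

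In a later cycle, event $iL-2$ keeps $R_{i-1}$ and puts the entry $f_i$ on $a_{b^*}$. The ratio $\chi=f_i/R_{i-1}$ satisfies
$$
1=\frac{\Lambda}{2C^3K}\le\chi\le\frac{2C^2\Lambda}{K}=4C^5.
$$
So $a_{b^*}$ has probability $\chi/(1+\chi)\ge1/2$.

At event $iL$, the centered value of $a_{b^*}$ is $-f_i'/(1+\chi)$. This clears its entry, because $f_i'/f_i\ge K/C^2=5C^5\ge1+\chi$. The centered values of $a_{1-b^*}$ and $\bot$ are negative. Finally,
$$
R_i=R_{i-1}+\frac{\chi}{1+\chi}f_i'\in[f_i'/2,\;f_i+f_i'],
$$
and (7) gives (8). $\square$

### 4.5 The probe

**Proof of Proposition 1.** Add a root $V$ of player zero with actions $0,\dots,r$, no terms, and assigned state $(1,0,\dots,0)$. Every assigned state has a zero entry; for the register at position 2, the entry for $G$ is one such entry. Apply Lemma 2 and then Lemma 1 to obtain a game with payoffs in $[-\delta,\delta]$.

The final game begins with a hidden fair coin. On heads, this game is played. On tails, player zero acts at the same information set $V$. Action $0$ pays zero. After action $k\ge1$, player one acts at $O_k$, and under bit $b$ player zero receives
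$$
\phi^b(o)=\phi^b(a_b)=0,\qquad\phi^b(a_{1-b})=1/B,\qquad\phi^b(\bot)=-1/B.
$$
To implement this, draw the label last. Label $1$ pays $\phi^0+B(\phi^1-\phi^0)$, and every other label pays $\phi^0$. These payoffs lie in $[-1,1]$. Their average over all labels is
$$
\bar\phi(o)=0,\quad\bar\phi(a_0)=1/N,\quad\bar\phi(a_1)=(m-1)/N,\quad\bar\phi(\bot)=-1/B.
$$

*The tails branch never affects an update.* At each event $s$ of player zero, every oscillator is uniform or supported on $\{o,a_{b_s}\}$. In both cases $\phi^{b_s}$ has mean zero. Hence $V$ plays $0$ after event 1, and player one receives no value from this branch. By induction, the policies are those of the network.

*The tails branch determines exploitability.* Let $y_{t,k}$ be the policy of $O_k$ in $y_t$. By Lemma 5, $\langle\bar\phi,y_{t,k}\rangle\ge1/(2N)$ when $t=\lambda i$ and $\tau_k<i<\tau_{k+1}$. In every other round this quantity is zero. The average probability that $V$ plays a nonzero action is $\frac r{r+1}\frac{w_1}{W_T}$, and player one's best response in this branch is $\bot$. The best-response gap of the branch is therefore
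$$
\max_k\frac1{W_T}\sum_{t\le T}w_t\langle\bar\phi,y_{t,k}\rangle+\frac{r\,w_1}{(r+1)BW_T}.
$$
The heads branch changes any expected payoff by at most $\delta/2$. So $e_T$ is within $\delta/2$ of one quarter of this gap, which proves (5).

*Size and stored regret.* Each oscillator uses four rows, and there are $O(L)$ other rows. For fixed $L$ and a fixed machine, $D=O(r)$ and all coefficients have polynomial bit length. The machine's input enters only through an assigned state, and hence only through the payoffs. By Lemma 2, Lemma 3(c), (7) and (8), the network states have a computable bound that is independent of time and schedule. Taking $\eta$ small enough in Lemma 1 makes their total at most $\delta$. $\square$

## 5 Related Work

Guo and Ye (2026) supply the model and the estimates behind (3). Their nonconvergence example uses an unbalanced order whose discrepancy grows like $\sqrt T$, whereas our schedules are exactly balanced and every run converges. Their debit-budgeted controller obtains a uniform rate by auditing the feedback and falling back to complete coverage. Theorem 3 shows that no computable rate survives if that safeguard is simply removed. Li et al. (2026) study persistent low-discrepancy chance streams and recover the standard guarantee for a variant that resets them. Das et al. (2022) prove benefits of sampling without replacement for smooth minimax problems.

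The oscillation of RM+ under geometrically growing losses is due to Farina et al. (2023, Theorem 3.1), who also stabilize RM+ by keeping its state away from the origin. Their losses are supplied by an adversary and scaled to a chosen horizon; here a small fixed game generates them in self-play. Constants depending on the first nonzero regret also appear in the full-feedback analysis of Nguyen et al. (2026), about which we make no claim. Anagnostides et al. (2025) prove exponential lower bounds for unclipped regret matching in identical-interest games.

Chatziafratis et al. (2019) encode polynomial-space computation in gradient descent with cyclically ordered data. Andrade et al. (2023) show that reachability is undecidable for replicator dynamics in matrix games. Our results concern the exploitability of the average strategy in a zero-sum game, a quantity that provably tends to zero.

## 6 Limitations and Conclusion

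**Conclusion.** Balanced coverage makes zero-initialized CFR+ converge, but it yields no computable rate. In the worst case, the first accurate round is a tower of height linear in the number of information sets. The last inaccurate round is at least as hard to bound as the running time of a halting program. Reordering the outcomes within epochs cannot help, while a positive initial regret restores a polynomial bound.

**Scope and limitations.** The lower bounds concern exact arithmetic, alternating RM+, and polynomially weighted averages over all rounds. They do not cover unclipped regret matching, simultaneous updates, or averages taken only at epoch starts. The constant $c$ is small and depends on $N$, $B$ and $\gamma$. The games are engineered, and their probabilities would underflow in floating point, so the results limit worst-case guarantees and do not predict behavior in poker. The two tower heights differ by a factor of about four.

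## References

- I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.
- G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.
- N. Burch, M. Moravčík, and M. Schmid. Revisiting CFR+ and alternating updates. *JAIR*, 64, 2019.
- V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- A. Das, B. Schölkopf, and M. Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. *NeurIPS*, 2022.
- G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret matching+: (In)stability and fast convergence in games. *NeurIPS*, 2023.
- J. Guo and L. Ye. CFR without unbiasedness: Debit-budgeted public feedback. arXiv:2608.14761, 2026.
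- M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*, 2009.
- B. Li, Y. Chen, and L. Huang. Correlated chance sampling for Monte Carlo counterfactual regret minimization. arXiv:2607.27035, 2026.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *JCSS*, 50, 1995.
- O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.
- M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## Appendix A: Proof Details

**Proof dependency map.** Theorems 1 and 3 use Proposition 1, which uses Lemmas 1–5. Theorem 3 also uses Minsky's undecidability theorem. Only Theorem 2 uses (2) and (3).

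### A.1 The constants in (2)

Let $X_{\rho,j}$ be the centered counterfactual row of $u^j$ at $\rho$, divided by $N$. The weighted master bound of Guo and Ye states
$$
2W_Te_T\le\widehat{\mathcal R}^w_T+2C_0w_TD_T+(2C_XD_T+L_{\rm alt})w_TP_T .
$$
Its terms have the following meanings and bounds.

- $\widehat{\mathcal R}^w_T$ is the weighted positive regret on the delivered values, summed over rows. Their RM+ envelope bounds it by $w_T\sum_\rho\|z_\rho\|_\infty$.
- $D_T$ is the largest absolute partial sum of $m\mathbf 1\{j\in S_s\}-1$ over one player's events. Balance gives $D_T\le m$.
- $L_{\rm alt}$ may be taken to be the payoff range, which is at most $2$.
- $C_0$ and $C_X$ sum, over rows and labels, the sup-norm bounds and the Lipschitz constants of the $X_{\rho,j}$.

By perfect recall, counterfactual values lie in $[-1,1]$. Each coordinate of $X_{\rho,j}$ is therefore multiaffine and bounded by $2/N$. Changing one row at a time shows that it is $(2/N)$-Lipschitz in the summed $\ell_1$ distance. Hence $C_0,C_X\le2n$, which gives (2).

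### A.2 Proof of Lemma 1

Rewrite a constant term on $\alpha$ as equal gains from all actions of one opposing root. This shifts that root's values by a common amount and leaves its centered values unchanged.

Chance secretly chooses a uniform pair of rows, one for each player. Each player acts at the chosen row without observing the opponent's row or action. If the chosen row is a child, the player first acts at its parent, without being told that the child was chosen. The player reaches the child only by taking the attaching action. This tree has perfect recall.

If actions $\alpha,\beta$ are taken at the two chosen rows, let $k^b$ be the coefficient of $\pi(\alpha)\pi(\beta)$ in player zero's network payoff under bit $b$, multiplied by $\eta$ and by the number of pairs. If a chosen row is not reached, let $k^b=0$.

The public label is drawn last. Label $1$ pays $k^0+B(k^1-k^0)$, and every other label pays $k^0$. The average over $S_s$ is then $k^{b_s}$. Summing over pairs gives the stated counterfactual values. For small $\eta$, all payoffs lie in $[-\delta,\delta]$. $\square$

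### A.3 Proof of Lemma 2

Give player $i$ a new root with actions $\mathrm{on}_i$ and $\mathrm{off}_i$. For each original row $\rho$, choose a rational vector $\hat z_\rho$ with zero sum whose positive part is the assigned state. The zero entry makes this possible.

Let $\hat v^b_\rho$ be the centered value vector of $\rho$ in the original network under bit $b$. For player zero, evaluate it at the uniform profile. For player one, evaluate it when player zero uses the assigned states and player one is uniform.

Let each action $\alpha$ of $\rho$ gain $2(\hat z_\rho-\hat v^b_\rho)(\alpha)$ from the opponent's action $\mathrm{on}$. These coefficients sum to zero. While $\rho$ is uniform, they therefore affect neither a parent of $\rho$ nor the opposing new row.

Give $\mathrm{on}_0$ the constant term $-A_0$, and let it gain $2A_0$ from $\mathrm{on}_1$. Here $A_0$ exceeds the sum of the absolute coefficients linking $\mathrm{on}_0$ to original rows. Give $\mathrm{on}_1$ the constant term $-A_1$, where $A_1$ exceeds the sum of all other absolute coefficients involving it.

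At event 1, all rows are uniform. Each original row of player zero receives the centered vector $\hat z_\rho$ and reaches its assigned state. The value of $\mathrm{on}_0$ is $-A_0+A_0=0$, so its row stays at zero and remains uniform.

At event 2, each original row of player one likewise receives $\hat z_\rho$. The value of $\mathrm{on}_1$ is always negative, so its row moves to $\mathrm{off}_1$ and never changes again.

From event 3 onward, the value of $\mathrm{on}_0$ is negative. Its row moves from zero to $\mathrm{off}_0$ at event 3, before player one next updates, and never changes again. The added terms thus contribute nothing to the original rows after event 2. $\square$
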